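# A Converse to the Theory of Transformed Linear Chebyshev Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider families of continuous functions that form a topological manifold in the maximum norm and are multivariate, in the sense that an identity property and a separation property hold on a cell of dimension at least two. Under a compactness assumption weaker than bounded compactness, it is shown that every locally best approximation from such a family is best if and only if the family can be parametrized by a convex set so that all interpolation conditions are linear equations. The same families are singled out by Kolmogorov's criterion and by the betweenness property. Under the same assumptions, best approximations are characterized by the extreme points and signs of the error alone if and only if the family has the transformed linear form $\phi(x,L(A,x))$. Without compactness, the linearization holds locally. No differentiability is assumed, in the variables or in the parameters.

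---

Throughout, $W$ denotes a compact Hausdorff space and $C(W)$ carries the maximum norm. Given $M\subset C(W)$ and $f\in C(W)$, a member $u$ of $M$ is *best* to $f$ if it minimizes $\|f-u\|$ over $M$. It is *locally best* if it does so over a neighborhood of $u$ in $M$. We write $\operatorname{ext}(r)$ for the set on which $|r|=\|r\|$.

Dunham [8, 9] showed that the main parts of the linear theory carry over to the approximations
$$\omega(x)\,\phi(L(A,x)),\qquad L(A,x)=\sum_{k=1}^n a_k\psi_k(x),$$
with $\phi$ strictly monotonic. Best approximations are characterized by a convex hull condition, and the error is determined on $n+1$ points. Other classes with a characterization theory were introduced by Meinardus and Schwedt [14], Krabs [12] and Dunham [7]. Abstract necessary and sufficient conditions are given in [3, 4]. Computation with families that are quasilinear in their parameters is treated in [17].

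These results do not say which families satisfy the conditions. On an interval there are essentially nonlinear ones, found among the unisolvent families of Motzkin [15]. We show, under the hypotheses defined below, that in several variables there are none: the nonlinearity of the interpolation conditions can always be removed by a change of parameters. As in Mairhuber's theorem on Chebyshev sets [13], the reason is topological.

The closest earlier results are geometric. Busemann [5, Chap. II] linearizes spaces of dimension at least three in which two points lie on a unique line and three points lie in a plane. Here neither property is given, since two approximations need not agree anywhere. Criteria for linearizing smooth webs of hypersurfaces [10, 18] use curvature, which is not available for continuous families.

## PRELIMINARIES

DEFINITION. An *$n$-parameter family* is a nonempty set $M\subset C(W)$ in which every member has a neighborhood homeomorphic to $\mathbb R^n$.

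For nonempty compact $E\subset M$, the pointwise extremes $\min E$ and $\max E$ are continuous. Put
$$[E]=\{v\in M:\min E\le v\le\max E\},\qquad [u,v]=[\{u,v\}].$$

DEFINITION. $M$ is *order compact* if every such $[E]$ is compact.

Every boundedly compact family is order compact.

DEFINITION. $M$ is *multivariate* if for each $u\in M$ there is a set $D\subset W$, homeomorphic to a Euclidean space of dimension at least two, such that

(i) no other member of $M$ agrees with $u$ on a nonempty relatively open subset of $D$;

(ii) for distinct $x,x'\in D$, the product $(v(x)-u(x))(v(x')-u(x'))$ takes both signs as $v$ ranges over $M$.

For example, let $W$ be a cube of dimension at least two, and let $L$ range over the polynomials of degree at most $d$, where $d\ge1$. Let $\omega$ be continuous and nonzero in the interior, and let $\phi:\mathbb R\to\mathbb R$ be continuous and strictly monotonic. Then $\omega\phi(L)$ satisfies all three definitions.

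DEFINITION [7]. $M$ has the *betweenness property* if any two members are joined by a path in $M$ along which the value at each $x\in W$ is constant or strictly monotonic.

DEFINITION. $M$ is *quasilinear* if there is a homeomorphism $A\mapsto F(A,\cdot)$ of an open convex set $P\subset\mathbb R^n$ onto $M$ such that each $F(\cdot,x)$ is constant or strictly monotonic on each segment in $P$.

Let $S$ be the set of points at which the members of $M$ do not all agree. Let $M$ be quasilinear, $x\in S$, and $y=F(A,x)$. The sets where $F(\cdot,x)>y$ and $F(\cdot,x)<y$ are nonempty, open and convex. The level set between them contains the chord of $P$ through any two of its points, so it is a hyperplane section of $P$. Thus interpolation conditions are linear equations, and
$$\operatorname{sgn}(F(B,x)-F(A,x))=\operatorname{sgn}\,(B-A)\cdot\Phi_A(x),\qquad B\in P, \tag{1}$$
where $\Phi_A(x)$ is normal to the hyperplane.

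Since strict inequalities persist as $x$ varies, the unit normal is continuous on $S$. Multiply it by the maximum of $|F(B,x)-F(A,x)|$ over a small closed ball about $A$, and extend it by zero. We obtain a $\Phi_A$ that is continuous on $W$ and satisfies (1) everywhere. The usual linear argument now shows that $u=F(A,\cdot)$ is best to $f$ if and only if
$$0\in\operatorname{conv}\{(f(x)-u(x))\Phi_A(x):x\in\operatorname{ext}(f-u)\}. \tag{2}$$
By Carathéodory's theorem, a best approximation is therefore best on a set of at most $n+1$ extreme points.

## THE CLASSIFICATION

THEOREM 1. *For a multivariate, order compact $n$-parameter family $M$, the following are equivalent.*

(a) *For every $f$, every locally best approximation is best.*

(b) *If $u$ is best to $f$, no $v\in M$ has $(f-u)(v-u)>0$ on $\operatorname{ext}(f-u)$ (Kolmogorov's criterion).*

(c) *$M$ has the betweenness property.*

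(d) *$M$ is quasilinear.*

COROLLARY. *If a multivariate $n$-parameter family, not necessarily order compact, satisfies* (a), (b) *or* (c), *then each member has a quasilinear neighborhood.*

In the ascent method of [9], the signs on a reference set are computed from the points alone. A characterization of this kind distinguishes the transformed linear families.

THEOREM 2. *For a multivariate, order compact $n$-parameter family $M$, the following are equivalent.*

(e) *Whether $u$ is best to $f$ depends only on the two sets where $f-u=\|f-u\|$ and $f-u=-\|f-u\|$.*

(f) *$M$ has a quasilinear parametrization $F(A,x)=\phi(x,L(A,x))$, where $\psi_1,\dots,\psi_n\in C(W)$ and each $\phi(x,\cdot)$ is strictly increasing on the range of $L(\cdot,x)$.*

We work with the following condition.

(K) *If $u,v\in M$ differ at every point of a closed set $Y$, there are members $u'$ arbitrarily near $u$ with $\operatorname{sgn}(u'-u)=\operatorname{sgn}(v-u)$ on $Y$.*

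The first lemma is classical [3, 4].

LEMMA 1. *For any $M\subset C(W)$, each of* (a) *and* (b) *is equivalent to* (K), *and each of* (c) *and* (e) *implies* (K).

*Proof.* Given $u,v$ and nonempty $Y$, let $\eta=\min_Y|v-u|$ and
$$r=\max(-1,\min(1,(v-u)/\eta)). \tag{3}$$
For $t>0$, any $u'$ that is better than $u$ to $u+tr$ has the required signs on $Y$ and satisfies $\|u'-u\|<2t$. For $t>\|v-u\|$, $v$ is better than $u$. Hence (a) gives (K), by taking $t$ large. Under (b) or (e), $u$ is not best for any $t>0$, and we take $t$ small. Clearly (c) implies (K).

Conversely, assume (K), and let $(f-u)(v-u)>0$ on $\operatorname{ext}(f-u)$. Apply (K) to a closed neighborhood of this set on which the inequality persists. We find that $u$ is not locally best. This proves (b). It also proves (a), since any $v$ better than $u$ satisfies the inequality. ∎

As (d) implies (c), it remains for Theorem 1 to deduce (d) from (K). The corollary then follows by intersecting $M$ with a small open ball. The intersection is order compact and satisfies (K), and it inherits (ii) by (K).

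*From now on, $M$ is a multivariate, order compact $n$-parameter family satisfying* (K).

## SIGN PATTERNS

Call $G\subset M$ *solid* if $[E]\subset G$ for every nonempty compact $E\subset G$. The sets $\{v\in M:l<v<h\}$ with $l,h\in C(W)$, and in particular the open balls of $M$, are solid. So are sets defined by prescribing or bounding a value $v(x)$, and intersections of solid sets. The next lemma is close to results of Alimov [1] on boundedly compact suns. Homology is singular homology.

LEMMA 2. *The sets $[u,v]$, and hence all solid sets, are connected. Nonempty open solid sets are acyclic.*

*Proof.* Suppose $[u,v]$ is the union of disjoint nonempty compact sets $E_1,E_2$. Let $N$ be a compact neighborhood of $E_2$ in $M$ that misses $E_1$. Choose $\epsilon>0$ so small that no member on the frontier of $N$ lies between $l=\min(u,v)-\epsilon$ and $h=\max(u,v)+\epsilon$. Fix $o\in E_1$, and let $\lambda\ge0$ be least such that some $w\in N$ satisfies
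$$o+\lambda(l-o)\le w\le o+\lambda(h-o).$$
Then $0<\lambda\le1$, so $w$ is interior to $N$. Apply (K) to $w,o$ and $Y=\{|o-w|\ge\lambda\epsilon/2\}$. We get $w'\in N$ that is strictly between $w$ and $o$ on $Y$ and has $|w'-o|<\lambda\epsilon$ elsewhere. It satisfies both inequalities strictly, contrary to the choice of $\lambda$.

Now let $k\ge1$, and assume that the reduced group $\tilde H_{k-1}$ vanishes for all nonempty open solid sets. Take a $k$-cycle with support $E$ in an open solid set $G$. Let $N\subset G$ be a compact neighborhood of $[E]$. For small $\epsilon$, the connected set
$$G'=\{v\in M:\min E-\epsilon<v<\max E+\epsilon\}$$
misses the frontier of $N$, and so lies in $N$.

Split an open solid set into its overlapping parts $v(x)<y'$ and $v(x)>y$, where $y<y'$. By the Mayer–Vietoris sequence and the induction hypothesis, every $k$-cycle is homologous to a sum of cycles in the two parts. Since $N$ is equicontinuous, finitely many such splittings divide $G'$ into sets of arbitrarily small diameter. Each sufficiently small subset of $N$ lies in a contractible subset of $G$. So the given cycle bounds in $G$. ∎

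LEMMA 3. *Let $u,v\in M$ and let $Y$ be finite. Each of the two patterns $\pm\operatorname{sgn}(v-u)$ on $Y$, zeros included, is the pattern of $u'-u$ for members $u'$ arbitrarily near $u$.*

*Proof.* First let $\sigma=\operatorname{sgn}(v-u)$ have no zero on $Y$. By (K), it suffices to find one $w\in M$ with $\sigma(w-u)<0$ on $Y$. Suppose there is none.

In a chart $V\cong\mathbb R^n$, take a closed ball $\Delta$ centered at $u$, so small that $\sigma(v-w)>0$ on $Y$ for all $w\in\Delta$. Let $\delta>0$. By (K) and compactness, there is $\epsilon\in(0,\delta)$ such that every $w\in\Delta$ has a companion $w'\in M$ with
$$\|w'-w\|<\delta,\qquad \sigma(w'-w)>2\epsilon\ \text{ on }Y.$$
Triangulate $\Delta$ by simplices of diameter less than $\epsilon$ in the norm. With $w$ ranging over the vertices of a simplex $\tau$, put
$$G_\tau=\{g\in M:\min w'-\epsilon<g<\max w'+\epsilon\},$$
$$G'_\tau=\{g\in M:\min w-2\delta<g<\max w+2\delta\}.$$
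These sets are acyclic and increase with $\tau$, and $G'_\tau\supset\tau\cup G_\tau$. Every $g\in G_\tau$ satisfies $\sigma(g-w)>0$ on $Y$ for each vertex $w$ of $\tau$. Hence $u\notin G_\tau$.

The acyclic carrier theorem gives a chain map $c$ carried by the $G_\tau$, and a chain homotopy from $c$ to the inclusion carried by the $G'_\tau$. For small $\delta$, all $G'_\tau$ lie in $V$, and those with $\tau\subset\partial\Delta$ miss $u$. Thus $\partial\Delta$ is homologous in $V\setminus\{u\}$ to $\partial c(\Delta)$, which bounds there. This is impossible.

We continue by induction on the number of zeros. Let $x$ be one zero and $X$ the set of the others. If every member agreeing with $u$ on $X$ agrees with it at $x$, we may discard $x$. Otherwise the induction hypothesis, applied at $v$, gives members $v^\pm$ near $v$ that agree with $v$ on $X$ and lie above and below it at $x$.

Apply the hypothesis to $u$ and $v^\pm$. We get two members near $u$ that have the desired pattern on $Y\setminus\{x\}$ and lie on opposite sides of $u$ at $x$. By Lemma 2, some member between them agrees with $u$ at $x$. ∎

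## INTERPOLATION AND FLATS

DEFINITION. Points $x_1,\dots,x_k$ are *independent at $u$* if $v-u$ takes all $2^k$ patterns of strict signs on them as $v$ ranges over $M$.

This is an open condition on $(u,x_1,\dots,x_k)$.

LEMMA 4. *Let $x_1,\dots,x_k$ be independent at $u$.*

(1) *A given neighborhood of $u$ contains a solution of $v(x_i')=y_i$, $i=1,\dots,k$, whenever the data $(x_i',y_i)$ are near enough to $(x_i,u(x_i))$.*

(2) *The points $x_1,\dots,x_k,x$ are independent at $u$ if and only if some member agrees with $u$ at $x_1,\dots,x_k$ but not at $x$.*

(3) *We have $k\le n$, and the set extends to $n$ independent points. If $k=n$, the solution in* (1) *is unique in $M$ and depends continuously on the data.*

*Proof.* (1) By (K), the $2^k$ members exhibiting the patterns can be taken in a small ball about $u$. They exhibit the same patterns relative to nearby data. Pair those whose patterns differ only at $x_1'$. By Lemma 2, each pair can be replaced by a member between them with value $y_1$ at $x_1'$. Repeat at $x_2',\dots,x_k'$.

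(2) Necessity follows from (1). Conversely, Lemma 3 gives members of the stated kind arbitrarily near $u$, on either side of it at $x$. The points $x_1,\dots,x_k$ are independent at these members, and small perturbations of them give all patterns.

(3) In a small ball about $u$, consider the $2k$ open sets $\pm(v(x_i)-u(x_i))>0$. Their nonempty intersections are acyclic, and their nerve is a $(k-1)$-sphere. By the nerve theorem, their union has $\tilde H_{k-1}\ne0$. The union is homeomorphic to an open subset of $\mathbb R^n$, so $k\le n$.

Now let the independent set be maximal. By (2), $u$ is the only member with the values $u(x_i)$. Let $N$ be a compact neighborhood of $u$. For nearby data, the solution set meets $N$, misses its frontier, and is connected. It is therefore compact. If two solutions differed at some $x$, a solution maximizing the value at $x$ would contradict Lemma 3. So the solution is unique, and it is continuous by (1). Evaluation at $x_1,\dots,x_k$ is thus a chart at $u$, whence $k=n$. ∎

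A *flat* is a set $\{v\in M:v=u\text{ on }X\}$, where $u\in M$ and $X\subset W$. Its *base* is the set of points at which all its members agree. We write $\langle u,v,\dots\rangle$ for the smallest flat containing the members listed, and say that they *span* it.

By Lemma 4, a flat through $u$ is defined by any maximal independent subset of $X$. If that subset has $k$ points, the flat is a manifold of dimension $n-k$ near $u$. Flats are connected, so the dimension is the same at all their members. In particular, $k$ conditions defining a flat of dimension $n-k$ are independent at each of its members. A proper subflat has smaller dimension.

Flats of dimensions $1$, $2$ and $n-1$ are called *lines*, *planes* and *walls*. On a line, each evaluation $v\mapsto v(x)$ is constant or injective. So a line is an open arc along which each value is constant or strictly monotonic.

## STABLE PLANES

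In general two members do not lie on a line, nor three in a plane. We use the dimension of $D$ to find open sets of triples that do.

Let $\gamma$ be a loop in $W$ at no point of which $u,v,w$ all agree. The *index* of the triple is the winding number about the origin of $(v-u,w-u)$ along $\gamma$. It is locally constant as a function of the triple, and a permutation changes at most its sign. We say that $\gamma$ *links* a plane if some triple in the plane has nonzero index. Then $\gamma$ misses the base of the plane.

LEMMA 5. *If $\gamma$ links the plane $\Pi$, every triple spanning $\Pi$ has nonzero index. Any two distinct members of $\Pi$ span a line and agree at a point of $\gamma$.*

*Proof.* Let $(u,v,w)$ in $\Pi$ have nonzero index. The three members are distinct, and $u(x)=v(x)\ne w(x)$ at some $x$ on $\gamma$. Hence $\ell=\langle u,v\rangle$ is the line $\{g\in\Pi:g(x)=u(x)\}$. Likewise $\langle u,w\rangle$ is a line. A member $w^-$ of it beyond $u$ has $\operatorname{sgn}(w^--u)=-\operatorname{sgn}(w-u)$, so $(u,v,w^-)$ has nonzero index too.

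For $g\in\Pi\setminus\ell$, the triple $(u,v,g)$ spans $\Pi$, so its index is defined. The index is constant on each of the two sides $\pm(g(x)-u(x))>0$, since they are solid. One side contains $w$ and the other contains $w^-$. We may therefore replace any member of a triple by any member of $\Pi$ off the line through the other two, and the index remains nonzero. Three replacements lead to any given spanning triple.

A triple $(u,v,v)$ cannot have nonzero index, so two distinct members span only a line. They belong to a spanning triple, and hence agree somewhere on $\gamma$. ∎

DEFINITION. A plane $\Pi$ is *stable* if there are $u\in\Pi$ and closed cells $N_1,\dots,N_{n-2}\subset W$ such that every choice of points $x_i\in N_i$ is independent at $u$, and each $N_i$ contains a loop linking $\Pi$.

LEMMA 6. *We have $n\ge3$, and every member lies in a stable plane.*

*Proof.* Subtracting the given member from all members, we may assume it is $0$. Independence is taken at $0$, and $D$ is identified with a Euclidean space. By (ii) and Lemma 3, any two points of $D$ are independent. By (i), an independent set of fewer than $n$ points can be enlarged by any point of a dense open subset of $D$. So there are closed balls $N_1,\dots,N_n$ in $D$ such that every choice $x_i\in N_i$ is independent.

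Take interior points $x_i\in N_i$. For small $\delta>0$ and $|s|\le\delta$, let $v_s$ be the member with
$$v_s(x_1)=s,\qquad v_s(x_2)=\dots=v_s(x_{n-1})=0,\qquad v_s(x_n)=\delta.$$
These members lie on a line. Let $N\subset N_1$ be any open ball about $x_1$ on which $v_{-\delta}<0<v_\delta$. There is a continuous function $g$ on $N$ with $\operatorname{sgn}v_s=\operatorname{sgn}(s-g)$. By (i), $g$ is not constant.

Consequently $N$ contains a two-dimensional closed rectangle with $g<s'$ on one side and $g>s''$ on the opposite side, where $s'<s''$. A closed set separating two opposite sides of a rectangle contains a continuum joining the other two. For $s'<s<s''$ we thus obtain continua $C_s\subset\{g=s\}$ in the rectangle, with diameters bounded away from zero. As $v_s\ne0$ vanishes at two independent points of $C_s$, we have $n\ge3$.

We claim that *$x_1,\dots,x_{n-2}$ can be moved arbitrarily little so that the plane of members vanishing at them is linked by a loop in $N_1$.*

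It suffices to find a set $T'$ arbitrarily near $T=\{x_2,\dots,x_{n-2}\}$, points $e,e'\in N$, and continua $C^m\subset N$ with the following properties.

- The set $T'\cup\{e,e'\}$ is independent.
- The distances from $e$ and $e'$ to $C^m$ tend to zero.
- For each $m$, some member $v^m$ vanishing on $T'$ is positive on one of $C^m,C^{m+1}$ and negative on the other.

Indeed, choose $w$ vanishing on $T'$ with $w(e)<0<w(e')$. Choose open balls $O,O'\subset N$ about $e,e'$ on which these signs persist. For large $m$, both continua meet both balls. Hence $N$ contains a path from $O$ to $O'$ on which $v^m>0$, and another on which $v^m<0$. Join their ends inside $O$ and $O'$. On the resulting loop, $(0,v^m,w)$ has index $\pm1$. So $v^m$ and $w$ have a common zero $x_1'\in N$, and $T'\cup\{x_1'\}$ defines the required plane.

To find these data, note that all but countably many $C_s$ are limits, in the Hausdorff metric, of sequences $C_{s_m}$ with distinct $s_m$. Call such $C_s$ nonisolated. Suppose one of them contains $e,e'$ with $T\cup\{e,e'\}$ independent. Then we take $T'=T$, $C^m=C_{s_m}$, and $v^m=v_t$ with $t$ strictly between $s_m$ and $s_{m+1}$.

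Otherwise, by Lemma 4(2), a member vanishing on $T$ and at one point of a nonisolated $C_s$ vanishes on all of $C_s$. Choose a convergent sequence of distinct nonisolated continua $C^m=C_{s_m}$, points $c_m\in C^m$, and distinct points $e,e'$ of the limit. Since dependence is a closed condition, $T\cup\{e,e'\}$ is dependent. But $T\cup\{e\}$ and $\{e,e'\}$ are independent. Extending $\{e,e'\}$ to a maximal independent subset of $T\cup\{e,e'\}$, we find $x\in T$ such that
$$(T\setminus\{x\})\cup\{e,e'\}$$
is independent. The sets $T\cup\{c_m,c_{m+1}\}$ are also independent, as $v_{s_m}$ shows.

All these independent sets have fewer than $n$ points. By Baire's theorem, there is $x'\in D$, arbitrarily near $x$, that can be adjoined to each of them. Put $T'=(T\setminus\{x\})\cup\{x'\}$. Choose $v^m$ vanishing on $T\cup\{x'\}$, with opposite strict signs at $c_m$ and $c_{m+1}$. It has no zero on $C^m$ or $C^{m+1}$. This proves the claim.

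By Lemma 4(1), being linked by a given loop is an open condition on $(x_1,\dots,x_{n-2})$. The claim applies equally to each $N_i$, $i\le n-2$. We obtain $n-2$ dense open sets of choices, and any choice in their intersection defines a stable plane. ∎

*Remark.* For a related theorem on the stable intersection of a topological disk with an affine subspace, see [6].

LEMMA 7. *Let $\Pi$ be stable. Every triple near enough to a spanning triple of $\Pi$ spans a stable plane.*

*If such triples converge to the given one, then along a subsequence their planes are defined by $n-2$ interpolation conditions converging to conditions that define $\Pi$. If pairs in these planes converge to two distinct members, then along a subsequence their lines are defined by one further condition, whose limit defines the limiting line in $\Pi$.*

*Proof.* A nearby triple has nonzero index on the loop in $N_i$, so its members agree at some $x_i'\in N_i$. For a convergent sequence of triples, pass to a subsequence with $x_i'\to x_i$. The $x_i$ lie in the base of $\Pi$ and are independent at the member $u$ occurring in the definition of stability. So they define $\Pi$ and are independent at all its members.

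The $x_i'$ therefore eventually define a plane containing the triple. The triple spans this plane because its index is nonzero. By Lemma 4(1), the plane contains a member near $u$, and so it is stable.

By Lemma 5, the two members of each pair agree at a point of the loop in $N_1$. A limit of these points lies on the loop, hence outside the base of $\Pi$. This gives the further condition. ∎

Lemmas 4 and 7 have the following consequences for pairs and triples near spanning pairs and triples of lines and planes in $\Pi$.

- The lines and planes they span vary continuously. That is, limits of members lie in the limiting flat, and every member of that flat is such a limit.
- If such a line meets a fixed wall in exactly one member, the intersection persists and varies continuously.
- If two such lines meet in exactly one member and are perturbed within a common nearby plane, their intersection persists and varies continuously.

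In the last two cases, the intersection is defined by $n$ independent conditions, and Lemma 4(3) applies. These statements hold at nearby configurations too, since the nearby planes are stable.

## TRANSLATIONS

We adapt the classical construction of translations in an affine plane [2, Chap. II]. Two auxiliary facts are needed.

(A) *A local topological group homeomorphic to an open interval is locally isomorphic to $\mathbb R$.* This classical fact is the one-dimensional case of the theorem of [11].

(B) *A function on an open subset of $\mathbb R^k$ is locally affine if it is affine on all segments whose directions lie in a given nonempty open set.* Indeed, it is separately affine in $k$ independent directions, so it is locally a polynomial. Its second directional derivatives vanish in an open set of directions, and hence in all.

LEMMA 8. *Every $o\in M$ has a quasilinear neighborhood.*

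*Proof.* Let $\Pi$ be a stable plane through $o$. Choose a wall $H$ that misses $o$ and meets $\Pi$ in a line. It will serve as the hyperplane at infinity. Choose distinct members $c_0,\dots,c_{n+2}$ of $\Pi\cap H$, and a member $a\ne o,c_0$ of $\langle o,c_0\rangle$. Let $Q_i$ be small disjoint open neighborhoods of $c_i$ in $H$. Below, $u,u'$ range over a small neighborhood of $o$, and $b$ over a small neighborhood of $a$.

(1) *Definition of the translations.* Let $r(u)=\langle a,u\rangle\cap H$, which is near $c_0$. Fix $i\in\{1,\dots,n\}$, $p\in Q_i$, and $b\in\langle a,p\rangle$. The lines $\langle u,p\rangle$ and $\langle b,r(u)\rangle$ lie in the plane $\langle a,r(u),p\rangle$. They are near two distinct lines of $\Pi$ through $o$. Therefore
$$\tau_b u=\langle u,p\rangle\cap\langle b,r(u)\rangle$$
is defined and is continuous in $(p,b,u)$. The map $\tau_a$ is the identity. Reversing the construction shows that $\tau_bu$ is injective in $b$ and in $u$ separately.

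Let $q\in Q_j$, where $j\ne0,i$. We show that
$$u'\in\langle u,q\rangle\quad\Longrightarrow\quad \tau_bu'\in\langle\tau_bu,q\rangle. \tag{4}$$
Put $r=r(u)$. The plane $\langle a,r,q\rangle$ contains $u,u'$ and $r(u')$, and it meets $H$ in $\langle r,q\rangle$. Thus $r(u')\in\langle r,q\rangle$. It follows that $\tau_bu$, $\tau_bu'$ and $q$ lie in both of the planes
$$\langle b,r,q\rangle,\qquad \langle u,p,q\rangle.$$
If $p\notin\langle r,q\rangle$, these planes are distinct, and (4) follows. Otherwise, since $\dim H\ge2$, we can approximate $p$ by members $p_m$ of $H$ off this line. Approximate $b$ by members of $\langle a,p_m\rangle$ and pass to the limit.

(2) *The group law.* Keep $p$ fixed. Consider two maps near $o$ that preserve each line through $p$ and satisfy (4). If they agree at $u$, with value $v$, then they agree at each $u'\in\langle u,q\rangle$ in their domain. Both values there are the intersection of the distinct lines $\langle u',p\rangle$ and $\langle v,q\rangle$.

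Fix $w\ne o$ on $\langle o,c_{n+1}\rangle$, near $o$. For all $u$ in a smaller neighborhood of $o$, the line $\langle w,u\rangle$ meets $Q_{n+1}$. So agreement at $o$ implies agreement at $w$, and then on this smaller neighborhood.

The map $b\mapsto\tau_bo$ is a homeomorphism between arcs. For $b,b'$ near $a$, define $b*b'$ by $\tau_{b*b'}o=\tau_b\tau_{b'}o$. By what was just shown, $\tau_{b*b'}=\tau_b\tau_{b'}$ on a fixed neighborhood of $o$. The operation is therefore associative near its identity $a$. It is continuous and injective in each variable, hence strictly monotonic, so continuous inverses exist near $a$. By (A), the $\tau_b$ can be parametrized as a local flow $\tau^t$, with $\tau^tu\ne u$ for small $t\ne0$.

(3) *The chart.* Dropping the conditions that define $\Pi$ one at a time, we obtain flats
$$K_0=\{o\}\subset K_1=\langle o,c_1\rangle\subset K_2=\Pi\subset\dots\subset K_n=M,\qquad\dim K_j=j.$$
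Take $p_1=c_1$ and $p_2=c_2$. For $j\ge3$, choose $p_j\in Q_j\cap(K_j\setminus K_{j-1})$. This is possible because $H\cap K_{j-1}$ has smaller dimension than $H\cap K_j$.

Let $\tau_j^t$ be the flow belonging to $p_j$. These flows commute. For by (4), both $\tau_i^s\tau_j^tu$ and $\tau_j^t\tau_i^su$ lie on the two distinct lines $\langle\tau_j^tu,p_i\rangle$ and $\langle\tau_i^su,p_j\rangle$. For small $t\in\mathbb R^n$, put
$$\Theta(t)=\tau_n^{t_n}\cdots\tau_1^{t_1}o.$$
Let $t_j$ be the last nonzero coordinate of $t$. The first $j-1$ flows carry $o$ to some $u\in K_{j-1}$. The next moves $u$ along $\langle u,p_j\rangle$, which meets $K_{j-1}$ only at $u$. Hence $\Theta(t)\ne o$ for $t\ne0$.

By commutativity, $\Theta$ is injective near $0$. By invariance of domain, it is a chart. In this chart the flows are the coordinate translations. We now work in a small coordinate cube $V$ about $o$.

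(4) *Some lines are straight.* Let $q\in Q_{n+1}\cup Q_{n+2}$. By (4), the partition of a neighborhood of $o$ into lines through $q$ is invariant under small translations. The line through $o$ is thus a closed local subgroup of $\mathbb R^n$. Being an arc, it is near $o$ a straight segment, with some direction $d(q)$. Consequently $\langle u,q\rangle$ contains the chord of $V$ through $u$ in the direction $d(q)$, for every $u\in V$.

The map $q\mapsto d(q)$ into real projective $(n-1)$-space is continuous and injective. Its image on each of $Q_{n+1},Q_{n+2}$ is therefore open.

Consider a plane
$$\Sigma=\langle u,q,q'\rangle,\qquad u\in V,\quad q\in Q_{n+1},\quad q'\in Q_{n+2}. \tag{5}$$
Through each of its members in $V$, it contains the chords in the directions $d(q)$ and $d(q')$. Being a two-dimensional manifold, it coincides near each such member with an affine plane.

Let $\ell$ be any line in $\Sigma$ through $u$. Take a spanning triple of $\Sigma$ with two members on $\ell$, and move the third slightly off $\Sigma$. The new plane $\Sigma'$ contains $\ell$. By Lemmas 4 and 7 it meets $Q_{n+1}$ and $Q_{n+2}$, so it also has the form (5). Hence $\ell=\Sigma\cap\Sigma'$ is straight near $u$.

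(5) *All walls are straight.* Let $G$ be any wall through $u\in V$. Since $G\ne H$, we can choose $q'\in Q_{n+2}\setminus G$. The evaluation defining $G$ is strictly monotonic on the chord through $u$ in the direction $d(q')$. Each nearby parallel chord meets $G$, by continuity, and does so only once, since $q'\notin G$. Thus $G$ is, near $u$, the graph of a continuous function over a hyperplane transverse to $d(q')$.

By step (4), this function is affine in the directions obtained by projecting $d(q)$, $q\in Q_{n+1}$. By (B), $G$ coincides near $u$ with an affine hyperplane.

Finally, take a ball $V'\subset V$ of $M$ about $o$, and a smaller coordinate cube $V''\subset V'$ about $o$. For every wall $G$, the set $G\cap V'$ is connected, so it lies in a single hyperplane. The set $G\cap V''$ is open and closed in the section of $V''$ by this hyperplane, so it is empty or the whole section. Hence on each segment in $V''$, every evaluation is constant or injective. ∎

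## GLOBAL PARAMETERS

We use the following theorem of Shiffman [19]. Let $U$ be a connected open set in real projective $n$-space, $n\ge2$. Let $\mathcal L$ be an open set of lines meeting $U$ whose union contains $U$. If a continuous injection of $U$ into the same space maps $\ell\cap U$ into a line for each $\ell\in\mathcal L$, then it is the restriction of a projective transformation.

*Proof of Theorem* 1. In a quasilinear chart, a flat contains the chord through any two of its members. By Lemmas 5–7, each member has a neighborhood covered by an open set of chords that lie on lines of $M$. By Shiffman's theorem, changes between quasilinear charts are locally projective.

The family $M$ is connected. Continuing one chart over its universal cover $\widetilde M$, we obtain a local homeomorphism
$$\operatorname{dev}:\widetilde M\to S^n,$$
where the sphere is regarded as the double cover of projective space. Call a path in $M$ a *geodesic* if $\operatorname{dev}$ takes its lift to a path running strictly monotonically along a great circle. Each evaluation is constant or strictly monotonic along a geodesic, since this holds in every chart. So a geodesic from $u$ to $v$ lies in $[u,v]$, and $u\ne v$.

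Fix $o\in M$ and a lift $\tilde o$. Let $\exp$ be the exponential map of the round sphere at $\operatorname{dev}\tilde o$. Let $\mathcal D$ be the set of tangent vectors $\xi$ for which the arc $\exp(t\xi)$, $0\le t\le1$, lifts under $\operatorname{dev}$ to a path starting at $\tilde o$. This set is open and star-shaped. The endpoint of the lift, projected to $M$, defines a continuous map $J:\mathcal D\to M$.

*The map $J$ is proper.* Suppose that $o$ and all $J(\xi_m)$ lie in a compact set $E$. The corresponding geodesics lie in the compact set $[E]$. By Lemma 4(3) and compactness, there is a finite $Y\subset W$ such that
$$\rho(u,v)=\sum_{x\in Y}|u(x)-v(x)|$$
is a metric on $[E]$. It induces the same topology as the norm, and it is additive along geodesics.

Parametrize the geodesics on $[0,1]$ in proportion to $\rho$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly, and so do its lifts and their images under $\operatorname{dev}$. These images have the form $\exp(\theta_m(t)\zeta_m)$, with $|\zeta_m|=1$ and $\theta_m$ continuous and nondecreasing from $0$. Along a further subsequence $\zeta_m\to\zeta$, and then $\theta_m$ converges uniformly to some $\theta$. The limiting lift shows that $\theta(1)\zeta\in\mathcal D$, and $\xi_m\to\theta(1)\zeta$.

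*Every $\xi\in\mathcal D$ has $|\xi|<\pi$.* Otherwise $\mathcal D$ meets the sphere $|\xi|=\pi$ in a nonempty relatively open set. The map $J$ is locally constant on this set, since the fibers of $\operatorname{dev}$ are discrete. The subset on which it takes one particular value $v$ is open, and it is compact because $J$ is proper. So this subset is the whole sphere. The geodesics belonging to $\xi$ and $-\xi$ then form a geodesic from $v$ to itself, which is impossible.

It follows that $J$ is a proper local homeomorphism, and hence a covering of $M$. As $J^{-1}(o)=\{0\}$, it is a homeomorphism. Thus $\widetilde M=M$ and $\operatorname{dev}$ is injective.

Since $o$ was arbitrary, $\operatorname{dev}M$ contains no antipodal pair and contains the shorter arc between any two of its points. The cone over it is open and convex and omits the origin, so it lies in an open half-space. Central projection maps $\operatorname{dev}M$ onto an open convex set $P\subset\mathbb R^n$, whose segments correspond to geodesics. This proves (d). ∎

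## TRANSFORMED LINEAR FAMILIES

*Proof of Theorem* 2. Under (f), we can take $\Phi_A=(\psi_1,\dots,\psi_n)$ for every $A$, and (e) follows from (2).

Assume (e). By Lemma 1 and Theorem 1, $M$ is quasilinear. Identify $M$ with $P$. Flats are then affine sections of $P$, and we extend them to projective subspaces when convenient.

Suppose $v-u$ has a given pattern of strict signs on a finite set. With $r$ as in (3) and $t$ large, $u$ is not best to $u+tr$. By (e), no member $u'$ is best to $u'+tr$, so the same pattern occurs at $u'$. Independence is therefore the same at all members. Through every member there passes one flat with the same base as a given flat, and it has the same dimension. Call such flats *parallel*.

A plane parallel to a stable plane is stable. Indeed, the loops miss the common base. By Lemma 4, spanning triples of the parallel plane through $u$ can locally be chosen continuously in $u$. By Lemma 5, the set of $u$ for which a loop links this plane is open and closed in $M$.

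Let $\ell$ be a line in a stable plane. We show that *the parallels to $\ell$ pass through one point $p(\ell)$ of projective space.* Given $u$, let $\Sigma$ be the parallel stable plane through $u$. Take two parallels $\ell_1,\ell_2$ to $\ell$ in $\Sigma$ that miss $u$. Their projective extensions meet at a point $p$.

For $u'\notin\Sigma$ near $u$, Lemma 7 shows that $u'$ and $\ell_i$ span a plane. Its base is contained in that of $\ell$, so it contains the parallel to $\ell$ through $u'$. This parallel is thus the intersection of the two planes, and it passes through $p$. By continuity, the same holds for all $u'$ near $u$. The point $p$ is locally constant as a function of $u$, and hence constant. It lies outside $P$, since distinct parallels are disjoint in $P$.

Now place the origin in $P$, and write $\Phi=\Phi_0$. Suppose the line $\ell$ through $0$ in the direction $d$ lies in a stable plane. Write $p(\ell)=d/h(d)$, where $h(d)=0$ means that $p(\ell)$ is at infinity. Let $x\in S$ satisfy $\Phi(x)\cdot d=0$. Then $x$ is in the base of $\ell$, and all level hyperplanes of $F(\cdot,x)$ contain $p(\ell)$. Any of them that misses $0$ has an equation $\mu\cdot A=1$, and so
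$$\mu\cdot d=h(d). \tag{6}$$

Since $n\ge3$, the base of a plane meets $S$. By (6), $h$ is linear on every stable plane through $0$. Fix one such plane $\Pi$, regarded as a linear subspace. For independent $d_0,d_1\in\Pi$, all nearby pairs of vectors span stable planes through $0$. So $h$ is defined near $d_0$, and is affine there in all directions near $d_1$. By (B) and homogeneity, it is linear near $d_0$. As $\Pi\setminus\{0\}$ is connected, there is one vector $\eta$ such that $h(d)=\eta\cdot d$ on a neighborhood of $\Pi\setminus\{0\}$.

For every $x\in S$, the hyperplane $\Phi(x)^\perp$ meets $\Pi\setminus\{0\}$. Hence (6) holds, with $h(d)=\eta\cdot d$, on an open subset of that hyperplane. It follows that $\mu=\eta+c\,\Phi(x)$ for some $c$. The level hyperplanes of $F(\cdot,x)$ therefore have the forms
$$\Phi(x)\cdot A=0,\qquad c\,\Phi(x)\cdot A=1-\eta\cdot A.$$

Suppose $\eta\cdot A=1$ for some $A\in P$. If $\Phi(x)\cdot A=0$ with $x\in S$, then $A$ lies in every level set of $F(\cdot,x)$, which is impossible. So every wall through $A$ has $c=0$. These walls then all coincide, contrary to Lemma 4(3). Thus $1-\eta\cdot A>0$ on $P$.

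Take $B=A/(1-\eta\cdot A)$ as the new parameter. This projective change preserves convexity and segments. The level sets become those of $\Phi(x)\cdot B$. So the value at $x$ is a strictly monotonic function of $\Phi(x)\cdot B$, and it is increasing by (1). For $x\notin S$, we have $\Phi(x)=0$ and the value is constant. This proves (f), with $(\psi_1,\dots,\psi_n)=\Phi$. ∎

## NECESSITY OF THE MULTIVARIATE HYPOTHESIS

On $[-1,1]$, consider
$$F(A,x)=a_1+a_2x+\min(a_2,0)\max(x,0),\qquad A\in\mathbb R^2.$$
The graphs are the nonvertical lines of Moulton's plane [16], restricted to a strip. The family is boundedly compact. It has the betweenness property, since one Moulton line can be carried to another by translating it or by turning it about their common point.

The family is not quasilinear. A quasilinear parametrization would represent its graphs by points and the points of the strip by straight lines, preserving incidence. Desargues' theorem would then hold in the strip. But a configuration violating that theorem, with no vertical lines, can be shrunk into the strip by a homothety about the origin.

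Regarded as a family on a square, this example satisfies (i) but not (ii). Next take the disjoint union of $[-1,1]$ and a closed disk, with the same family on the interval and arbitrary affine functions on the disk. This five-parameter family is boundedly compact, has the betweenness property, and satisfies (ii) but not (i). It contains the Moulton family as a flat, so it is not quasilinear. Thus neither (i) nor (ii) can be omitted from Theorem 1.
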